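# State Merging Is Complete for Iterative Set-Driven Language Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

The reductions of Jain and Sharma compare learnable classes of languages, but such a reduction may do all the learning itself, and so it says little about feasibility. We study reductions that translate each example separately and preserve every mind change. A learning machine reduces in this way to Angluin's state merging algorithm for zero-reversible languages if and only if it is iterative and set-driven. Together with a theorem of Jain, Kinber, and Wiehagen, this shows that the zero-reversible languages are complete, under the original strong reduction, for all classes identifiable from text.

We also measure the cost of translating. On any finite set of data, the length of the shortest translation, plus the number of data, is polynomially equivalent to the monotone circuit size of the learner. If a short translation yields a consistent learner and the state merging algorithm changes its mind few times, then the class is learnable from statistical queries. For consistent learners we prove two unconditional separations: state merging can be exponentially more efficient than collecting a finite set, and it needs exponential resources to learn linear subspaces.

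## 1 Introduction

Jain and Sharma [8], following Freivalds, Kinber, and Smith [5], compare two classes of languages by asking whether texts for the first can be transformed into texts for the second, and conjectures transformed back. They show that the class *FIN* of finite languages is complete under their weak reduction. They also show that the pattern languages, Wiehagen's self-referential class, and the class *COINIT* of final segments of the natural numbers are equivalent under their strong reduction. Their paper ends with a problem: the reductions need greater fidelity if they are to bear on feasible learning.

One source of the difficulty is that the operator transforming texts has unlimited memory. In the proof of weak completeness it runs a learner for the first class and records that learner's mind changes. Little work is left for the learner of the second class.

We take this memory away. A *local reduction* replaces each example $x$ by a finite set $\theta(x)$ of examples, without regard to the rest of the text. The target learner must then change its mind exactly when the original learner does.

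To see what the targets look like, consider three learners. The usual learner for *COINIT* remembers the least number seen. The usual learner for *FIN* remembers everything. Angluin's learner for zero-reversible languages [2], which we call $\mathbf Z$, builds an automaton from the examples and merges states until the automaton is deterministic both forwards and backwards. From the empty word, $aab$, and $b$, it infers $(aa+b)^*$.

Each of these learners is *set-driven*: its conjecture depends only on the set of examples seen. Each is also *iterative*: its next conjecture depends only on its current conjecture and the next example. The same is true of Gaussian elimination and of the pattern learner of Lange and Wiehagen [14]. We prove the following.

1. **Completeness.** The machines locally reducible to $\mathbf Z$ are exactly the iterative set-driven machines (Theorem 2). It follows that the zero-reversible languages are strongly complete for all identifiable classes (Corollary 1).

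2. **Cost.** Fix an iterative set-driven machine and a finite set $U$ of data. The length of the shortest translation on $U$, plus $|U|$, is polynomially equivalent to the size of the smallest monotone circuit deciding which examples leave the machine's conjecture unchanged (Theorem 4).

3. **Feasibility.** Suppose that a translation of length $\ell$ per example makes $\mathbf Z$ a consistent learner for a class, with at most $m$ mind changes. Then the class is learnable to error $\varepsilon$ from statistical queries, with complexity polynomial in $\ell$, $m$, and $1/\varepsilon$ (Theorem 5). For the subspaces of $\mathbb F_2^n$, every such translation has $\ell^2m>2^{n/3}/50$ (Theorem 6). Another explicit class admits polynomial $\ell$ and $m$ with $\mathbf Z$ as the target, but needs exponential $\ell m$ with the usual learner for *FIN* (Theorem 7).

The closest earlier result is that of Jain, Kinber, and Wiehagen [7], who proved that the initial segments of the rationals form a strongly complete class. We use it for Corollary 1. Reductions acting on single examples were introduced for prediction problems by Pitt and Warmuth [16]. One step in Theorem 2 is a form of Jeřábek's theorem that every countable finitary consequence relation translates conservatively into classical propositional logic [9]. The new step is the passage from propositional logic to reversible automata (Theorem 1).

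The connection between reversible automata and subgroups of free groups is well known [15, 17], and Kobayashi and Yokomori have used it in learning theory [12]. Avenhaus and Madlener proved that membership in such subgroups is P-complete [3]. Theorem 4 can be viewed as a monotone counterpart of their result.

Section 2 fixes notation, Section 3 defines local reductions, and Section 4 contains the results.

## 2 Notation and Preliminaries

We follow the notation of [8]. Data are natural numbers, identified with words when convenient. The language generated by grammar $i$ is $W_i$, and $W_{i,n}$ is its finite approximation at stage $n$. A *text* for $L$ is an infinite sequence listing exactly the elements of $L$, with repetitions and pauses allowed. The set of data in a sequence $\sigma$ is $\mathrm{content}(\sigma)$.

A *learning machine* is a total computable map from finite sequences to grammars. It *identifies* a class if, on every text for a language in the class, its conjectures converge to a grammar for that language [6]. The identifiable classes form **TxtEx**.

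**Definition 1** [8] We write $\mathcal L\le_{\rm strong}\mathcal L'$ if there are computable operators $\Theta$ and $\Psi$ on infinite sequences such that, for every $L\in\mathcal L$:

(a) $\Theta$ maps all texts for $L$ to texts for a single language $L'\in\mathcal L'$;

(b) $\Psi$ maps every sequence converging to a grammar for $L'$ to a sequence converging to a grammar for $L$.

A class in **TxtEx** is *strongly complete* if every class in **TxtEx** is strongly reducible to it.

The next two restrictions on machines are standard; see [19].

**Definition 2** A machine $\mathbf M$ is *set-driven* if $\mathbf M(\sigma)$ depends only on $\mathrm{content}(\sigma)$. It is *iterative* if $\mathbf M(\sigma)=\mathbf M(\tau)$ implies $\mathbf M(\sigma x)=\mathbf M(\tau x)$ for every datum or pause $x$. We call it *mergeable* if it is both.

For a mergeable machine and finite sets $S,S'$, we write $\mathbf M(S)$ for its conjecture on $S$ and put
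$$S\vdash_{\mathbf M}S'\iff \mathbf M(S\cup S')=\mathbf M(S).$$
We omit braces around a single datum.

**Lemma 1** *Let $\mathbf M$ be mergeable. The relation $S\vdash_{\mathbf M}S'$ is transitive and holds when $S'\subseteq S$. It holds if and only if $S\vdash_{\mathbf M}x$ for all $x\in S'$. Moreover, $\mathbf M(S)=\mathbf M(S')$ if and only if $S\vdash_{\mathbf M}S'$ and $S'\vdash_{\mathbf M}S$.*

PROOF. The operation $\mathbf M(S)\vee\mathbf M(S')=\mathbf M(S\cup S')$ is well defined, associative, commutative, and idempotent. In the resulting join-semilattice, $S\vdash_{\mathbf M}S'$ says that $\mathbf M(S')\le\mathbf M(S)$. ∎

We next recall state merging. For a finite alphabet $\Sigma$, let $F(\Sigma)$ be the free group on $\Sigma$, and let $\lambda$ be the empty word. For $X\subseteq\Sigma^*$, let $H(X)$ be the subgroup generated by $X$, and let $\|X\|$ be the total length of the words in $X$.

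A *graph* is a connected directed graph with a base vertex and with edges labelled by letters. Morphisms preserve the labels and the base. Traversing an edge backwards reads the inverse of its label. The labels of closed walks at the base of a graph $B$ form a subgroup $H(B)$. A graph *accepts* the words that label directed closed walks at its base.

A graph is *folded* if no vertex has two outgoing edges, or two incoming edges, with the same label. *Folding* identifies such pairs of edges until none remain. We use these standard facts [10, 17].

- **(F1)** The result of folding a finite graph does not depend on the order of the identifications, and it has the same subgroup. Every morphism from the original graph to a folded graph factors through it.
- **(F2)** A folded graph $B$ accepts $w\in\Sigma^*$ if and only if $w\in H(B)$.
- **(F3)** A morphism $A\to B$ implies $H(A)\subseteq H(B)$. The converse holds if $A$ is strongly connected and $B$ is folded.
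- **(F4)** The words $a^iba^i$, $i\ge1$, freely generate a subgroup of $F(a,b)$. Hence replacing the $i$th letter of an alphabet by $a^iba^i$ preserves and reflects membership in generated subgroups.

**Definition 3** Given a finite $S\subseteq\{a,b\}^*$, the machine $\mathbf Z$ attaches a loop spelling each word of $S$ to a base vertex and folds. It outputs a canonical grammar for the accepted language
$$R(S)=H(S)\cap\{a,b\}^*.$$
The class of these languages is *REV*.

This is Angluin's algorithm with $\lambda$ added to the sample, and *REV* consists of the zero-reversible languages over $\{a,b\}$ that contain $\lambda$ [2]. The machine $\mathbf Z$ is mergeable, identifies *REV*, and satisfies
$$S\vdash_{\mathbf Z}S'\iff S'\subseteq H(S).$$

## 3 Local Reductions

A *translation* maps each datum $x$ to a finite set $\theta(x)$ of data. We put $\theta(S)=\bigcup_{x\in S}\theta(x)$.

**Definition 4** Let $\mathbf M'$ be mergeable. We write $\mathbf M\le_{\rm loc}\mathbf M'$ if there are a computable translation $\theta$ and a one-to-one partial computable function $\psi$ such that, for every $\sigma$,
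$$\mathbf M(\sigma)=\psi\bigl(\mathbf M'(\theta(\mathrm{content}(\sigma)))\bigr).$$

This relation is transitive. If the set $\theta(x)$ is presented in one step, the two machines change their minds at the same steps and converge at the same step. No time bound is imposed on $\psi$.

**Proposition 1** *A computable translation $\theta$ witnesses $\mathbf M\le_{\rm loc}\mathbf M'$ if and only if $\mathbf M$ is mergeable and, for all finite $S$ and all $x$,*
$$S\vdash_{\mathbf M}x\iff\theta(S)\vdash_{\mathbf M'}\theta(x).\tag{1}$$

PROOF. A local reduction makes $\mathbf M$ set-driven and gives
$$\mathbf M(S)=\mathbf M(S')\iff\mathbf M'(\theta(S))=\mathbf M'(\theta(S')).$$
This equivalence implies both (1) and that $\mathbf M$ is iterative. Conversely, for mergeable $\mathbf M$, it follows from (1) and Lemma 1. To compute $\psi(e)$, search for an $S$ with $\mathbf M'(\theta(S))=e$ and output $\mathbf M(S)$. ∎

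Local reductions to $\mathbf Z$ give strong reductions to *REV*.

**Proposition 2** *If $\mathbf M$ identifies $\mathcal L$ and $\mathbf M\le_{\rm loc}\mathbf Z$, then $\mathcal L\le_{\rm strong}REV$.*

PROOF. After reading $\sigma$, let $\Theta$ append all words of length at most $|\sigma|$ in $R(\theta(\mathrm{content}(\sigma)))$. On any text for $L\in\mathcal L$, it produces a text for $L'=H(\theta(L))\cap\{a,b\}^*$. Since $\mathbf M$ converges and $\psi$ is one-to-one, $L'=R(\theta(S))$ for some finite $S\subseteq L$ such that $\mathbf M(S)$ is a grammar for $L$.

If $g_0,g_1,\ldots$ converges to a grammar for $L'$, then $\mathbf Z(W_{g_n,n})$ converges to $\mathbf Z(\theta(S))$. Let the $n$th output of $\Psi$ be $\psi(\mathbf Z(W_{g_n,n}))$ if $\psi$ halts on this argument within $n$ steps, and $0$ otherwise. These outputs converge to $\mathbf M(S)$. ∎

## 4 Results

Section 4.1 gives examples. Section 4.2 contains the main construction, and Section 4.3 derives completeness from it. Sections 4.4 and 4.5 concern the resources that reductions use.

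### 4.1 Examples

Recall from [8] that *INIT* consists of the finite initial segments of the natural numbers, and *COSINGLE* of the complements of singletons. The class *WIEHAGEN* consists of the languages $L$ with $L=W_{\min L}$. We take *PATTERN* to be the nonerasing pattern languages [1] over a fixed alphabet with at least two constants.

We say that a machine *remembers* a quantity if its conjecture is a one-to-one function of that quantity. The usual learners **Min**, **Max**, and **Fin** for *COINIT*, *INIT*, and *FIN* remember the minimum of the sample, its maximum, and the whole sample. Each has a separate conjecture for the empty sample. All three are mergeable.

For patterns, call $(i,j)$ a *feature* of a word $w$ if $w_i\ne w_j$, and call $(i,c)$ a feature if $w_i$ differs from the constant $c$. The mergeable machine **Pat** remembers the least length $n$ seen and all features of the examples of that length. It conjectures a pattern of length $n$. Position $i$ holds the constant $c$ if $(i,c)$ is absent. The other positions hold variables, equal at $i$ and $j$ exactly when $(i,j)$ is absent. This is a form of the algorithm of Lange and Wiehagen [14], and it identifies *PATTERN*.

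The next proposition shows that local reductions distinguish classes that are strongly equivalent. It also shows that mergeability is a real restriction.

**Proposition 3**

(a) *Some machine identifying WIEHAGEN is locally reducible to **Min**, but no machine identifying PATTERN is.*

(b) *No mergeable machine identifies COSINGLE.*

PROOF. (a) For *WIEHAGEN* it suffices to remember the minimum. Suppose that $\theta$ reduces a learner $\mathbf M$ for *PATTERN* to **Min**. Take an infinite pattern language $L$, and choose $x\in L$ minimizing $\min\theta(x)$, where $\min\emptyset=\infty$. On texts for $L$, the machine converges to $\mathbf M(\{x\})$. This is a grammar for $\{x\}$, since $\{x\}$ is also a pattern language. This is a contradiction.

(b) Convergence on the complement of $\{i\}$ gives a finite $S_i$ with $S_i\vdash_{\mathbf M}x$ for all $x\ne i$. Thus $\mathbf M$ makes the same conjecture on all finite supersets of $S_0\cup S_1$. Infinitely many languages in *COSINGLE* contain this set. ∎

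### 4.2 Representing Cylinders by Words

For a finite set $A$ of binary strings, let $[A]$ be the set of infinite binary sequences that extend a member of $A$. The set $[s]=[\{s\}]$ is a *cylinder*. We shall represent finite unions of cylinders by subgroups, with union corresponding to join. The following lemma splits a free group into two halves, both of which are needed to recover it.

Let $\Delta$ be a finite alphabet, let $y\in\Delta^*$, and let $\Sigma=\Delta\cup\{z,t_0,t_1\}$, where the three added letters are new. Put
$$Q=\{t_0t_0,\ t_1t_1,\ t_0yt_0\,z\,t_1yt_1\}\ \cup\ \{zz\,c\,zz\mid c\in\Sigma-\{z\}\}.$$
For $X_0,X_1\subseteq\Delta^*$, put
$$K(X_0,X_1)=H(Q\cup t_0X_0t_0\cup t_1X_1t_1).$$

**Lemma 2**

(a) *$K(X_0,X_1)$ depends only on $H(X_0)$ and $H(X_1)$.*

(b) *If $y\in H(X_0)\cap H(X_1)$, then $K(X_0,X_1)=F(\Sigma)$.*

(c) *Otherwise $z\notin K(X_0,X_1)$.*

PROOF. Since $t_i^2\in Q$, the group $K(X_0,X_1)$ is generated by $Q$ and the two subgroups $t_iH(X_i)t_i^{-1}$. This proves (a). Under the hypothesis of (b), it contains both words $t_iyt_i$. It therefore contains $z$, and then every other letter.

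For (c), enlarge one $X_i$ to $\Delta$ if necessary, so that $y$ lies in exactly one of the two subgroups. Take disjoint copies of the coset graphs of $H(X_0)$ and $H(X_1)$ in $F(\Delta)$, with bases $o_0$ and $o_1$. Write $o_ig$ for the vertex reached from $o_i$ by reading $g$. Add a path of five new vertices,
$$u_{-2}\xrightarrow{z}u_{-1}\xrightarrow{z}o\xrightarrow{z}u_1\xrightarrow{z}u_2,$$
and make $o$ the base. Then add the following edges.

- For $i=0,1$, add $t_i$-edges from $o$ to $o_i$ and from $o_i$ to $o$.
- For every $c\ne z$, add a $c$-edge from $u_2$ to $u_{-2}$.
- If $y\notin H(X_0)$, add a $t_0$-edge from $o_0y$ to $u_{-1}$. If $y\notin H(X_1)$, add a $t_1$-edge from $u_1$ to $o_1y^{-1}$.

In the last item, the endpoint in the coset graph is not its base. The resulting graph is therefore folded.

The graph accepts $t_it_i$, all words in $t_iX_it_i$, and all words $zzczz$. The remaining generator $t_0yt_0zt_1yt_1$ visits
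$$o,\ o_0,\ o_0y,\ u_{-1},\ o,\ o_1,\ o_1,\ o$$
in the first case, and
$$o,\ o_0,\ o_0,\ o,\ u_1,\ o_1y^{-1},\ o_1,\ o$$
in the second. So the graph accepts every generator of $K(X_0,X_1)$. It rejects $z$, and (F2) gives (c). ∎

**Theorem 1** *There is a polynomial-time computable map from binary strings $s$ to finite sets $V_s\subseteq\{a,b\}^*$ with the following property. Put $V_A=\bigcup_{s\in A}V_s$. For all finite sets $A,A'$ of binary strings,*
$$[A]\subseteq[A']\iff V_A\subseteq H(V_{A'}).$$

PROOF. We use alphabets $\Sigma_j=\Delta_j\cup\{z,t_0,t_1\}$ and injective homomorphisms $\iota_j:F(\Sigma_{j+1})\to F(\Delta_j)$ that send letters to words in $\Delta_j^*$. These are specified at the end of the proof. Let $Q_j$ be the set $Q$ for $\Delta_j$ and $y=\iota_j(z)$. For $i\in\{0,1\}$, define
$$V^j_\lambda=\Sigma_j,\qquad V^j_{is}=Q_j\cup t_i\,\iota_j(V^{j+1}_s)\,t_i.$$

*Claim 1.* $H(V^j_{s0}\cup V^j_{s1})=H(V^j_s)$.

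We use induction on $|s|$, for all $j$ at once. The case $s=\lambda$ is Lemma 2(b), and the inductive step follows from Lemma 2(a).

*Claim 2.* If $[A]$ is not the whole space, then $z\notin H(V^j_A)$.

This is clear for $A=\emptyset$. Otherwise we use induction on the greatest length of a string in $A$. Since $\lambda\notin A$, the sets $A_i=\{s\mid is\in A\}$ satisfy
$$V^j_A=Q_j\cup t_0\,\iota_j(V^{j+1}_{A_0})\,t_0\cup t_1\,\iota_j(V^{j+1}_{A_1})\,t_1.$$
For some $i$, the set $[A_i]$ is not the whole space, so $z\notin H(V^{j+1}_{A_i})$. Since $\iota_j$ is injective, Lemma 2(c) applies and proves the claim.

If $[A]\subseteq[A']$, refine all cylinders to a common length. Claim 1 then gives $V^0_A\subseteq H(V^0_{A'})$.

If $[A]\not\subseteq[A']$, choose a finite $A''$ such that $[A'']$ is the complement of $[A]$. Then $z\in H(V^0_{A\cup A''})$ by Claim 1, while $z\notin H(V^0_{A'\cup A''})$ by Claim 2. Hence $V^0_A\not\subseteq H(V^0_{A'})$. We obtain $V_s$ from $V^0_s$ by (F4).

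It remains to choose the alphabets so that the words are short. Put $n_k=2^{2^k}$ and $|\Sigma_0|=5$. If $|\Delta_j|>2$, let $\iota_j$ be a bijection from the letters of $\Sigma_{j+1}$ to those of $\Delta_j$. If $|\Delta_j|=2$ for the $k$th time, give $\Sigma_{j+1}$ exactly $3n_k+2$ letters and let $\iota_j$ be the coding (F4). The next coding then occurs $n_k$ levels later.

Let $|s|=d\ge1$, and suppose that $k$ codings occur among $\iota_0,\ldots,\iota_{d-1}$. Either $k=1$ or $n_{k-1}\le d$, so $n_k\le4d^2$. Together, the codings stretch a letter by a factor of at most
$$\prod_{i=1}^k(6n_i+5)\le\prod_{i=1}^k n_i^3\le n_k^6.$$
The set $V^0_s$ has $O(d^3)$ words, each a product of at most $2d+7$ images of letters. The recursion therefore computes it in polynomial time. ∎

### 4.3 A Complete Machine and a Complete Class

**Theorem 2** *A learning machine is locally reducible to $\mathbf Z$ if and only if it is iterative and set-driven.*

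PROOF. Necessity is part of Proposition 1. Let $\mathbf M$ be mergeable. We first represent $\vdash_{\mathbf M}$ by cylinders. This step is a form of Jeřábek's theorem [9], and we give a direct proof.

Call a set $X$ of data *closed* if $S\subseteq X$ and $S\vdash_{\mathbf M}x$ imply $x\in X$. By Lemma 1, the least closed superset of a finite $S$ is $\{x\mid S\vdash_{\mathbf M}x\}$.

Call a binary string $s$ *good* if it begins the characteristic sequence of a closed set. Equivalently, $\{i\mid s(i)=1\}\not\vdash_{\mathbf M}x$ whenever $s(x)=0$. Thus goodness is decidable. The empty string is good, and every good string has a good one-bit extension.

Put $\rho(\lambda)=\lambda$. Let $\rho(si)$ be $\rho(s)i$ if this string is good, and $\rho(s)(1-i)$ otherwise. On infinite sequences, $\rho$ takes values among the characteristic sequences of closed sets, since a failure of closure is visible in a finite prefix. It also fixes each such sequence.

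Let $A_x$ consist of the strings $s$ of length $x+1$ for which $\rho(s)$ ends in $0$. A sequence $\alpha$ lies in $[A_x]$ exactly when the closed set $\rho(\alpha)$ omits $x$. Now $S\vdash_{\mathbf M}x$ holds exactly when every closed set omitting $x$ omits a member of $S$. Consequently,
$$S\vdash_{\mathbf M}x\iff[A_x]\subseteq\bigcup_{x'\in S}[A_{x'}].\tag{2}$$
By Theorem 1, the computable translation $\theta(x)=V_{A_x}$ satisfies (1). ∎

The following corollary concerns all identifiable classes, including those with no mergeable learner.

**Corollary 1** *REV is strongly complete. So is every identifiable class containing it, including the $k$-reversible languages over $\{a,b\}$ for each fixed $k$.*

PROOF. Code the rationals in $[0,1]$ bijectively by natural numbers. Jain, Kinber, and Wiehagen [7] proved that the sets $\mathbb Q\cap[0,r]$, for rational $r\in[0,1]$, form a strongly complete class. This class is identified by the mergeable machine that remembers the greatest rational seen. Apply Theorem 2, Proposition 2, and the transitivity of strong reduction. The $k$-reversible languages are identifiable and include *REV* by [2]. ∎

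**Corollary 2** *Every countable join-semilattice embeds in the join-semilattice of finitely generated subgroups of $F(a,b)$.*

PROOF. Enumerate the semilattice and adjoin a least element. Let $\mathbf M(S)$ be the join of the elements indexed by $S$. The proof of (2) does not need $\mathbf M$ to be computable, so Theorem 1 applies. ∎

The translation in Theorem 2 can be very long. For the machines of Section 4.1 there are short ones.

**Theorem 3** *With numbers written in binary, each of **Fin**, **Min**, **Max**, and **Pat** is locally reducible to $\mathbf Z$ by a polynomial-time translation.*

PROOF. It suffices to compute, in polynomial time, sets $A_x$ such that $\bigcup_{x\in S}[A_x]$ and the quantity remembered on $S$ determine each other. Then (2) holds and Theorem 1 applies.

If the numeral of $x$ has length $n$, let $e(x)$ be $1^n0$ followed by that numeral. This code is prefix-free and lexicographically increasing. For **Fin**, use $[e(x)]$. For **Min**, use the sequences lexicographically at least $e(x)0^\infty$. For **Max**, use those at most $e(x)1^\infty$. Each of these sets is a union of at most $|e(x)|+1$ cylinders.

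For **Pat**, code the $O(n^2)$ possible features at length $n$ by binary strings of a common length, leaving one string unused. For a word $w$ of length $n$, put
$$A_w=\{1^{n+1}\}\cup\{1^n0f\mid f\text{ codes a feature of }w\}.$$
The cylinder $[1^{n+1}]$ contains the contributions of all longer words. The union therefore records exactly the least length and the features at that length. ∎

### 4.4 The Length of a Translation

Let $\mathbf M$ be mergeable and let $U$ be a nonempty finite set of data. Define $\ell_{\mathbf M}(U)$ as the least value of $\sum_{x\in U}\|\theta(x)\|$ over translations that satisfy (1), with target $\mathbf Z$, for all $S\subseteq U$ and $x\in U$. Here $\theta$ may depend on $U$.

A *monotone circuit* consists of inputs, constants, and binary AND and OR gates. Define $c_{\mathbf M}(U)$ as the least number of nodes in a monotone circuit with the following property. It has an input for each element of $U$, and for each $x\in U$ it has an output node that is true on $S\subseteq U$ exactly when $S\vdash_{\mathbf M}x$.

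**Theorem 4** *With absolute implied constants,*
$$c_{\mathbf M}(U)=O\bigl((|U|+\ell_{\mathbf M}(U))^5\bigr)\qquad\text{and}\qquad |U|+\ell_{\mathbf M}(U)=O\bigl(c_{\mathbf M}(U)^3\bigr).$$

PROOF. Take a translation of total length $\ell$. Let $P$ be the prefix tree of the words in $\theta(U)$, with root $\lambda$. It has at most $\ell+1$ vertices. Identifying every word of $\theta(S)$ with the root gives a graph whose subgroup is $H(\theta(S))$.

Folding this graph gives the least equivalence relation $\sim$ on $P$ that contains these identifications and satisfies
$$u\sim v\iff uc\sim vc\qquad\text{whenever }c\text{ is a letter and }uc,vc\in P.$$
Thus $S\vdash_{\mathbf M}x$ exactly when $w\sim\lambda$ for all $w\in\theta(x)$. The relation $\sim$ is reached within $|P|^2$ rounds of applying its defining implications. Each round takes $O(|P|^3)$ monotone gates. This proves the first bound.

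Conversely, take a circuit with $c$ nodes. We form rules $(i,j,k)$, read as "$i$ and $j$ imply $k$."

- An AND gate $k$ with arguments $i,j$ gives $(i,j,k)$.
- An OR gate $k$ with arguments $i,j$ gives $(i,i,k)$ and $(j,j,k)$.
- If $i$ is the output node for $x$, there is a rule $(i,i,x)$, where $x$ denotes its input node.

Use a letter $y_i$ for each node and a letter $p_r$ for each rule. Let $Q'$ contain $y_i$ for every true constant $i$. For every rule $r=(i,j,k)$, let it also contain
$$y_i^2y_j^2p_r\qquad\text{and}\qquad p_ry_kp_r.$$
Put $\theta(x)=\emptyset$ if $\emptyset\vdash_{\mathbf M}x$, and $\theta(x)=Q'\cup\{y_x\}$ otherwise.

Suppose that $S\vdash_{\mathbf M}x$ and $\theta(x)\ne\emptyset$. Removing the data with empty translation from $S$ leaves a nonempty $S'$ with $S'\vdash_{\mathbf M}x$. If a subgroup containing $Q'$ contains $y_i$ and $y_j$ for a rule $r=(i,j,k)$, then it contains $p_r$ and hence $y_k$. So $H(\theta(S))$ contains $y_i$ for every node $i$ true on $S'$. The output rule puts $y_x$ in this subgroup as well. Thus $\theta(x)\subseteq H(\theta(S))$.

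Suppose instead that $S\not\vdash_{\mathbf M}x$. Let $Y$ be the set of nodes true on $\{x'\in U\mid S\vdash_{\mathbf M}x'\}$. It contains the input nodes in $S$ and omits the input node $x$. By Lemma 1, it is closed under all the rules.

We define a right action of the free group on the integers. Let $y_i$ act as the identity if $i\in Y$, and as $n\mapsto n+1$ otherwise. For a rule $r=(i,j,k)$, put
$$v=0\cdot y_i^2y_j^2\in\{0,2,4\},\qquad u=v\cdot y_k^{-1}.$$
If $v=0$, then $i,j\in Y$, so $k\in Y$ and $u=0$. If $v\ne0$, then $u\ne0$. In either case some permutation sends $v$ to $0$ and $0$ to $u$. Let $p_r$ act as such a permutation.

Both words for $r$ now fix $0$. Hence all of $\theta(S)$ fixes $0$, whereas $y_x\in\theta(x)$ does not. This proves (1).

There are $O(c)$ letters, and $\|Q'\|=O(c)$. After the coding (F4), each $\theta(x)$ has length $O(c^2)$. Since $|U|\le c$, the second bound follows. ∎

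Lower bounds for monotone circuits thus become lower bounds for translations. Given a monotone function $f$ of $n$ variables, use one datum for each variable and one extra datum. Let a machine remember the sample, adding the extra datum whenever $f$ is true on it. This machine is mergeable. For the function of Tardos [18], it runs in polynomial time, but its translations have length $2^{n^{\Omega(1)}}$.

### 4.5 Reductions with Few Mind Changes

Theorem 4 concerns the simulation of a given machine. We now fix only the class to be learned, and allow the translation to produce any consistent learner.

**Definition 5** Let $\mathcal L$ be a class of subsets of a finite set $U$, let $\mathbf M'$ be mergeable, and let $\ell,m$ be positive integers. An *$(\ell,m)$-reduction* of $\mathcal L$ to $\mathbf M'$ is a translation $\theta$ on $U$ such that:

(a) $\|\theta(x)\|\le\ell$ for all $x\in U$;

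(b) for $L\in\mathcal L$ and $x\in U$, if $\theta(L)\vdash_{\mathbf M'}\theta(x)$ then $x\in L$;

(c) along any sequence of examples from a language in $\mathcal L$, the conjecture of $\mathbf M'$ on the translated sample changes at most $m$ times.

Condition (b) says exactly that the conjectures of $\mathbf M'$ can be decoded to give a learner for $\mathcal L$ that is *consistent* on $U$, meaning that its conjectures always contain the sample. If (b) holds, decode the conjecture on $\theta(S)$ as $\{x\mid\theta(S)\vdash_{\mathbf M'}\theta(x)\}$. If (b) fails for $L$ and $x$, every decoding gives the same conjecture on $L$ and on $L\cup\{x\}$. That conjecture cannot be both correct on the first and consistent on the second.

Let $D$ be a probability distribution on $U$. The statistical queries [11] that we need specify a predicate $\chi$ and a tolerance $\tau$. They return $D\{x\in L\mid\chi(x)\}$ with additive error at most $\tau$.

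**Theorem 5** *Let $\theta$ be an $(\ell,m)$-reduction of $\mathcal L$ to $\mathbf Z$, and let $0<\varepsilon<1$. There is a statistical query algorithm which, for every $L\in\mathcal L$ and every $D$, finds a folded graph $B$ such that*
$$h=\{x\in U\mid\theta(x)\subseteq H(B)\}$$
*satisfies $h\subseteq L$ and $D(L-h)\le\varepsilon$. The number of queries, the inverse tolerance, and the running time apart from evaluating $\theta$ are polynomial in $\ell$, $m$, and $1/\varepsilon$.*

The algorithm performs only those operations that many examples call for. Using frequencies to guide state merging is a familiar idea [4]. Here the bound on mind changes shows that the frequent operations suffice.

PROOF. For a finite folded graph $B$, obtain $B_x$ by attaching loops for the words of $\theta(x)$ at the base and folding. Say that $x$ *merges* two distinct vertices of $B$ if they have the same image in $B_x$. If $x$ merges no pair, then $B$ is a subgraph of $B_x$.

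A *slot* consists of a vertex of $B$, a letter, and a direction, incoming or outgoing. Say that $x$ *opens* a slot if it merges no pair and the slot is occupied by an edge in $B_x$ but not in $B$. Each $x$ opens at most $2\ell$ slots. If $x$ neither merges nor opens, then $B_x=B$ and $\theta(x)\subseteq H(B)$.

Put
$$\delta=\frac{\varepsilon}{4\ell m},\qquad q=1+\frac{2\ell}{\delta},\qquad\eta=\frac{\varepsilon}{q^2}\le\delta.$$
The *weight* of a pair or slot is the probability that $x$ lies in $L$ and merges or opens it. Its *threshold* is $\eta$ for a pair and $\delta$ for a slot.

Start with a single vertex. In each round, estimate all weights with tolerance $\eta/4$. If some estimate is at least three quarters of its threshold, act on that pair or slot. For a pair, identify the two vertices and fold. For a slot, fill it with an edge whose other endpoint is new. If there is no such estimate, stop. Every chosen weight is at least half its threshold, and at termination every weight is below its threshold.

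*Termination.* Let $u(B,x)\le\ell$ count the edges of the attached loops whose images in $B_x$ lie outside the image of $B$. Each operation gives a morphism $B\to B'$, and hence a morphism $B_x\to B'_x$ by (F1). Thus $u(B',x)\le u(B,x)$.

If the operation fills a slot opened by $x$, the inequality is strict, because some loop edge is now identified with the new edge. Each such operation therefore lowers $\sum_{x\in L}D(x)u(B,x)$ by at least $\delta/2$. At most $q-1$ vertices are ever added, and each merge removes a vertex. So there are fewer than $q$ merges and at most $2q$ rounds, each with $O(q^2)$ queries.

*No false positives.* Filling a slot does not change $H(B)$. If $B'$ is obtained by merging a pair, then $B'$ maps to $B_x$ for every $x$ that merges that pair. Hence $H(B')$ lies in the subgroup generated by $H(B)$ and $\theta(x)$.

Let $X_i$ be the set of $x\in L$ that merge the $i$th chosen pair, at the time it is chosen. Then $D(X_i)\ge\eta/2$. By induction, the final graph satisfies
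$$H(B)\subseteq H(\theta(S))\quad\text{whenever }S\subseteq U\text{ meets every }X_i.\tag{3}$$
Taking $S=L$ and using Definition 5(b) gives $h\subseteq L$.

*Accuracy.* Suppose that $D(L-h)>\varepsilon$. At termination, the examples in $L$ that merge some pair have probability at most $q^2\eta/2=\varepsilon/2$. So those that open a slot have probability greater than $\varepsilon/2$.

Any $m$ examples open at most $2\ell m$ slots, whose total weight is at most $2\ell m\delta=\varepsilon/2$. We can therefore choose $x_0,\ldots,x_m\in L$ that open pairwise disjoint nonempty sets of slots.

Glue $B_{x_0},\ldots,B_{x_m}$ along $B$. The result is folded, since no slot is used twice. Some word of $\theta(x_i)$ follows an edge of $B_{x_i}$ outside $B$. That word is rejected by the subgraph $B\cup B_{x_0}\cup\cdots\cup B_{x_{i-1}}$, which accepts all the earlier translations. Thus each of the $m+1$ examples makes $\mathbf Z$ change its mind. This contradicts Definition 5(c). ∎

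By Kearns's theorem [11], a family of classes with uniformly polynomial-time $(\ell,m)$-reductions to $\mathbf Z$, for polynomial $\ell$ and $m$, is therefore efficiently learnable under random classification noise.

Let $LIN_n$ be the class of linear subspaces of $\mathbb F_2^n$. Gaussian elimination identifies it consistently, in polynomial time, with at most $n$ mind changes. The next proof adapts the usual obstruction to learning parities from statistical queries [11].

**Theorem 6** *Every $(\ell,m)$-reduction of $LIN_n$ to $\mathbf Z$ satisfies $\ell^2m>2^{n/3}/50$.*

PROOF. Run the preceding algorithm with $L=\mathbb F_2^n$, the uniform distribution, and $\varepsilon=1/3$. Then $q\le25\ell^2m$. The set $h$ has density at least $2/3$, so it lies in no hyperplane. By (3) and Definition 5(b), each of the $2^n-1$ linear hyperplanes misses some $X_i$.

A hyperplane misses $X_i$ exactly when its defining functional equals $1$ throughout $X_i$. These functionals, if any exist, form a coset of the annihilator of $X_i$. Their number is at most $2^n/|X_i|\le2/\eta$. Hence
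$$2^n-1\le 2q/\eta=6q^3.$$
It follows that $2^{n/3}<2q\le50\ell^2m$. ∎

By Theorem 3, an $(\ell,m)$-reduction to **Fin** gives a reduction to $\mathbf Z$ with the same $m$ and with length polynomial in $\ell$. The converse fails, even though *FIN* is weakly complete.

Let $U_n=\mathbb Z_3^n\times\mathbb Z_2$, and let $\mathrm{wt}$ denote Hamming weight. For $(y,e)\in U_n$, put
$$L_{y,e}=\{(x,d)\in U_n\mid x-y\in\{0,1\}^n\text{ and }d+\mathrm{wt}(x-y)\equiv e\pmod 2\}.$$
Let $BOX_n$ consist of these languages together with $U_n$.

**Theorem 7** *The class $BOX_n$ has an $(O(n^2),O(n))$-reduction to $\mathbf Z$. Every $(\ell,m)$-reduction of it to **Fin** satisfies $m(\ell+1)\ge\frac12(2/\sqrt3)^n$.*

PROOF. We use the five letters $t,f,c_0,c_1,c_2$, and code them by (F4) at the end. Define a graph $\Gamma_{x,d}$ with vertices $(i,p)$, where $0\le i\le n$ and $p\in\mathbb Z_2$, and with base $(0,0)$. Its edges are
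$$(i,p)\xrightarrow{t}(i,p+1),\qquad(n,d)\xrightarrow{f}(0,0),$$
and, for $1\le i\le n$,
$$(i-1,p)\xrightarrow{c_{x_i}}(i,p),\qquad(i-1,p)\xrightarrow{c_{x_i-1}}(i,p+1).$$

The graph is strongly connected. For each vertex $v$, choose shortest words $\alpha_v$ leading from the base to $v$ and $\beta_v$ leading back. Let $\theta(x,d)$ consist of the words $\alpha_v\beta_v$, together with $\alpha_uc\beta_v$ for each edge $u\xrightarrow{c}v$. These words generate $H(\Gamma_{x,d})$ and have total length $O(n^2)$.

To check Definition 5(b), define a folded graph $A_{y,e}$ with the same vertices, base, and $t$-edges. Between layers $i-1$ and $i$, the letter $c_{y_i}$ preserves $p$, and the other two letters $c_j$ change it. The $f$-edge leads from $(n,e)$ to the base.

A morphism $\Gamma_{x,d}\to A_{y,e}$ must act on each layer by adding an offset to $p$, starting with offset $0$. At layer $i$, the offset is unchanged if $x_i=y_i$, and it changes if $x_i=y_i+1$. If $x_i=y_i+2$, the two letters impose contradictory requirements. The $f$-edge requires that $d$ plus the final offset equal $e$. So a morphism exists exactly when $(x,d)\in L_{y,e}$. By (F3), this proves Definition 5(b).

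To count mind changes, glue the graphs of the examples at their bases and fold. Any two of these graphs share a letter between each pair of consecutive layers. By induction, their $i$th layers have the same image. Thus every vertex is the image of a vertex of the first example's graph.

Each later mind change must therefore identify vertices or add an edge. It lowers the number of vertices plus the number of unoccupied outgoing slots. This sum is at most $6(2n+2)$, so there are $O(n)$ mind changes.

Now let $\theta$ be an $(\ell,m)$-reduction to **Fin**. We use the standard method of covering by rectangles [13]. Since $U_n\in BOX_n$, the set $\theta(U_n)$ has at most $m(\ell+1)$ elements. Each element $w$ gives a rectangle
$$\{(x,d)\mid w\in\theta(x,d)\}\times\{(y,e)\mid w\notin\theta(L_{y,e})\}.$$
It contains only pairs with $(x,d)\notin L_{y,e}$. By Definition 5(b), these rectangles cover all such pairs.

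Let $E$ be the matrix whose entry at $((x,d),(y,e))$ is $(-1)^{d+e+\mathrm{wt}(x-y)}$ if $x-y\in\{0,1\}^n$, and $0$ otherwise. With $C$ the cyclic shift matrix of order three,
$$E=(I-C)^{\otimes n}\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
This matrix has order $2\cdot3^n$ and spectral norm $2\cdot3^{n/2}$. Each of our rectangles contains only entries $0$ and $-1$, so it contains at most $4\cdot3^{3n/2}$ entries equal to $-1$. The whole matrix has $2\cdot6^n$ such entries. At least $\frac12(2/\sqrt3)^n$ rectangles are therefore needed. ∎

## 5 Conclusion

Requiring a reduction to translate each example separately leaves a natural complete problem. Angluin's state merging algorithm simulates exactly the iterative set-driven learners, and its class of languages is strongly complete in the sense of Jain and Sharma. The restricted reductions also detect differences in feasibility. On finite sets of data their length is governed by monotone circuit size, and for consistent learners they give exponential separations.

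Three questions remain. The first is whether some natural learner plays the role of $\mathbf Z$ for iterative machines that are not set-driven. The second is which machines have a single translation, on all data, whose length is polynomial in the length of each datum. The third is which classes learnable from statistical queries have reductions to $\mathbf Z$ with polynomial length and polynomially many mind changes.

## References

[1] D. Angluin. Finding patterns common to a set of strings. *Journal of Computer and System Sciences*, 21:46–62, 1980.

[2] D. Angluin. Inference of reversible languages. *Journal of the ACM*, 29:741–765, 1982.

[3] J. Avenhaus and K. Madlener. The Nielsen reduction and P-complete problems in free groups. *Theoretical Computer Science*, 32:61–76, 1984.

[4] R. Carrasco and J. Oncina. Learning stochastic regular grammars by means of a state merging method. In *Grammatical Inference and Applications*, pages 139–152. Springer, 1994.

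[5] R. Freivalds, E. Kinber, and C. H. Smith. On the intrinsic complexity of learning. *Information and Computation*, 123:64–71, 1995.

[6] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[7] S. Jain, E. Kinber, and R. Wiehagen. Language learning from texts: Degrees of intrinsic complexity and their characterizations. *Journal of Computer and System Sciences*, 63:305–354, 2001.

[8] S. Jain and A. Sharma. The intrinsic complexity of language identification. *Journal of Computer and System Sciences*, 52:393–402, 1996.

[9] E. Jeřábek. The ubiquity of conservative translations. *Review of Symbolic Logic*, 5:666–678, 2012.

[10] I. Kapovich and A. Myasnikov. Stallings foldings and subgroups of free groups. *Journal of Algebra*, 248:608–668, 2002.

[11] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45:983–1006, 1998.

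[12] S. Kobayashi and T. Yokomori. Identifiability of subspaces and homomorphic images of zero-reversible languages. In *Algorithmic Learning Theory*. Springer, 1997.

[13] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[14] S. Lange and R. Wiehagen. Polynomial-time inference of arbitrary pattern languages. *New Generation Computing*, 8:361–370, 1991.

[15] J.-E. Pin. On the languages accepted by finite reversible automata. In *Automata, Languages and Programming*, pages 237–249. Springer, 1987.

[16] L. Pitt and M. Warmuth. Prediction-preserving reducibility. *Journal of Computer and System Sciences*, 41:430–467, 1990.

[17] J. Stallings. Topology of finite graphs. *Inventiones Mathematicae*, 71:551–565, 1983.

[18] É. Tardos. The gap between monotone and non-monotone circuit complexity is exponential. *Combinatorica*, 8:141–142, 1988.

[19] K. Wexler and P. Culicover. *Formal Principles of Language Acquisition*. MIT Press, 1980.
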